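# The Trade-off between Horizon, Discount, and Size in Generalized Lyapunov Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Lyapunov certificate for a reinforcement learning (RL) policy combines the discounted value function, a learned correction, and a decrease condition over $M$ steps. We determine how these three ingredients trade against one another for nonlinear systems. Suppose that the closed-loop cost decays as $C\lambda^k$ and that nearby trajectories in $\mathbb R^n$ separate at rate at most $L$. For a discount factor $\gamma$, let $M^*$ be the least $M\ge1$ with $C\lambda^M(1-\gamma)<1-\gamma\lambda$. At horizon $M^*$ the value function is itself a certificate, and at horizon $M^*-1$ a closed-form correction suffices. At horizon $M^*-2$, every architecture that covers the class must be exponentially large in $n$, whatever step weights it uses. Each further step removed costs a factor $L^n$. At horizon $M^*-1-s$, the worst-case size of a certificate and the number of rollouts needed to learn one both scale as $L^{ns}$, with asymptotically matching exponents in the upper and lower bounds. For polynomial certificates and ReLU certificates of fixed depth, exponential lower bounds hold up to any fixed fraction of $M^*$ even for closed loops given by formulas of bounded length.

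## 1 Introduction

An RL algorithm returns a value function along with its policy, and one would like to reuse it as a proof of stability. Discounting stands in the way, because the value function may increase along a stable trajectory. Long, Cortés, and Atanasov (2025) address this by adding a neural residual and asking only for a weighted decrease over $M$ steps. In their experiments, such certificates are found where one-step methods fail. They leave open how to determine the smallest viable $M$ and whether the method extends to high dimensions.

These questions are linked. Any quadratic function works over a long enough horizon, and a rich enough residual works in one step. What matters is how much residual a given horizon requires, and how much of that burden the value function removes.

We answer this for the class of closed loops with prescribed decay and expansion rates. There is an explicit critical horizon. Above it nothing has to be learned. Below it the curse of dimensionality is unavoidable, even with the exact value function and the best state-dependent weights.

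**Contributions.**

- We find the exact worst-case horizon $M^*$ of the value function, for every discount factor. Two constant weights attain it (Theorem 3.1).
- We bound the size, rollout complexity, and conditioning of certificates at shorter horizons from above and below. The exponents match, and the lower bounds hold for every architecture and learning algorithm (Theorems 4.1 and 4.2, Corollary 4.3).
- We show that the same threshold, to leading order, governs polynomial and fixed-depth ReLU certificates for explicit closed loops of bounded description length (Theorem 5.1).

**Related Work.** Multi-step decrease conditions appear in Ahmadi and Parrilo (2008), Geiselhart et al. (2014), and Fürnsinn et al. (2023). Siegelmann et al. (2026) study the closely related recurrent Lyapunov functions. They show that norms qualify over long enough horizons and bound the cost of verifying this. Postoyan et al. (2017), Gaitsgory et al. (2018), and Moldenhauer et al. (2026) derive one-step Lyapunov functions from discounted value functions when $\gamma$ is close enough to one.

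On certificate complexity, Peet and Papachristodoulou (2012) give exponential upper bounds on polynomial degree. Grüne (2021) obtains small neural certificates under compositional structure, and Ahmadi and Jungers (2016) prove lower bounds for switched linear systems. The closest result is due to Zhao, Zhao, and Gan (2026). For polynomial vector fields of suitable fixed dimension and degree, they show that the worst-case degree of a classical polynomial or rational Lyapunov function is $\exp(\Theta(\chi))$, where $\chi$ is the ratio of the Lipschitz constant to the decay rate. Their proof forces opposite orderings on the values of a certificate, and our lower bounds use a cyclic version of that principle. We work in discrete time with Lipschitz maps, so our theorems do not contain theirs. What is new here is the treatment of multi-step horizons, of the value function, and of arbitrary architectures, together with the exact threshold and the constant in the exponent.

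## 2 Problem Formulation

Consider a plant $x_{k+1}=f(x_k,u_k)$ on $\mathbb R^n$ under a policy $u_k=\boldsymbol\pi(x_k)$. Write $F(x)=f(x,\boldsymbol\pi(x))$ and $x_0=x$. For $\gamma\in[0,1)$, the stage cost and value function are
$$\ell(x)=|x|^2+|\boldsymbol\pi(x)|^2,\qquad J(x)=\sum_{k\ge0}\gamma^k\ell_k,\qquad \ell_k:=\ell(x_k).$$
Norms are Euclidean. The case $\gamma=0$ describes certification without a value function.

**Assumption 2.1 (Decay and Expansion).** Fix $C,D\ge1$, $\lambda\in(0,1)$, and $L>1$. For all $k\ge0$:

- (A1) $\ell_k\le C\lambda^k|x|^2$ for every $x$;
- (A2) the map $x\mapsto(x_k,u_k)$ is $DL^k$-Lipschitz.

Let $\mathcal C$ be the class of systems $(F,\boldsymbol\pi)$ that satisfy this assumption. Condition (A1) is the closed-loop form of the exponential controllability condition of Grüne (2009).

As in Long et al. (2025), we exclude a small ball around the origin. Fix $\delta\in(0,1/2]$ and put $\mathcal X=\{\delta\le|x|\le1\}$. Trajectories from $\mathcal X$ stay in $\mathcal B=\{|x|\le\sqrt C\}$.

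**Definition 2.2 (Certificate).** A continuous $\Phi:\mathbb R^{n+2}\to\mathbb R$ is a *certificate of horizon $M\ge1$* for a system if
$$V(x)=\Phi\big(x,\ell(x),J(x)\big)$$
is positive definite on $\mathcal B$ and, for each $x\in\mathcal X$, there are weights $\sigma_i(x)\ge0$ with
$$\frac1M\sum_{i=1}^M\sigma_i(x)\ge1,\qquad \frac1M\sum_{i=1}^M\sigma_i(x)V(x_i)<V(x).\tag{1}$$

This covers the candidates $J+\varphi$ of Long et al. (2025) and their positive definite modification. Weights satisfying (1) exist exactly when
$$\min_{1\le i\le M}V(x_i)<V(x).\tag{2}$$
The *margin* of $\Phi$ is the infimum over $\mathcal X$ of the gap in (2). We do not charge for the weights, which can be read off the rollout.

**Definition 2.3 (Complexity of Horizon $M$).**

- The size of a family $\mathcal H$ of functions $\Phi$ is the VC dimension of the comparisons $(z,z')\mapsto\mathbf 1[\Phi(z)<\Phi(z')]$, $\Phi\in\mathcal H$. $\mathrm{Size}(M)$ is the least size of a family that contains a certificate for every system in $\mathcal C$.
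- $\mathrm{Roll}(M)$ is the least number of adaptively chosen rollouts with which a randomized algorithm outputs a certificate, with probability at least $2/3$, on every system in $\mathcal C$. A rollout reveals an entire trajectory, and hence $J$ along it.
- $\mathrm{Cond}(M)$ is the supremum over systems in $\mathcal C$ of the infimum over certificates of $\mathrm{Lip}(\Phi|_{\mathcal B\times\mathbb R^2})/\text{margin}$.

A family described by $b$ bits has size at most $b$. A ReLU architecture with $W$ parameters and $h$ layers has size $O(Wh\log W)$, by the bound of Bartlett et al. (2019) applied to two copies of the network.

## 3 The Minimal Horizon of the Value Function

Define
$$a=\frac{1-\gamma\lambda}{1-\gamma},\qquad M^*=\min\{M\ge1:\ C\lambda^M<a\}.\tag{3}$$
Throughout, $D_0$ is a constant that depends only on $C$ and $L$. It is fixed in Appendix B.

**Theorem 3.1 (Exact Horizon of the Value Function).**

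(i) Let $M\ge M^*$. For every system in $\mathcal C$ and every $x\in\mathbb R^n$,
$$\gamma J(x_1)+(1-\gamma)J(x_M)\le J(x)-(1-C\lambda^M/a)\,|x|^2.$$
Thus $J$ is a certificate, with constant weights on the first and last steps only.

(ii) If $M^*\ge3$, $n\ge4$, and $D\ge D_0$, then some system in $\mathcal C$ has a state $x\in\mathcal X$ with $J(x_0)=\dots=J(x_{M^*-1})$. For this system, no weights make $J$ a certificate of shorter horizon.

*Proof of (i).* The function $J$ is continuous and positive definite. Summing (A1) gives
$$(1-\gamma)J(x_k)\le (C\lambda^k/a)\,|x|^2.\tag{4}$$
Add (4), with $k=M$, to the Bellman relation $\gamma J(x_1)=J(x)-\ell(x)\le J(x)-|x|^2$. ∎

Part (ii) is proved in Appendix C. It rests on a cost profile along which the value function sees no progress:
$$\ell_k=\begin{cases}c,&k<K,\\ ac\lambda^{k-K},&k\ge K\end{cases}\qquad\Longrightarrow\qquad J(x_0)=\dots=J(x_K)=\frac c{1-\gamma}.\tag{5}$$
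Indeed, $J(x_K)=ac/(1-\gamma\lambda)=c/(1-\gamma)$, and the Bellman equation carries this value backward.

**Example 3.2.** Let $C=20$ and $\lambda=0.95$. Then $M^*=59$ for $\gamma=0$ and $M^*=24$ for $\gamma=0.99$. In general, up to rounding and until $M^*$ reaches one, the value function saves $\log a/\log(1/\lambda)\le\gamma/(1-\gamma)$ steps.

**Remark 3.3 (Learned Value Functions).** Let $\tilde J$ be continuous and positive definite, with $\tilde J\le(1+\epsilon)J$ and $\ell+\gamma\tilde J\circ F-\tilde J\le\epsilon\ell$. The same proof shows that $\tilde J$ satisfies (1) whenever $(1+\epsilon)C\lambda^M<(1-\epsilon)a$.

To go below $M^*$, we move some of the steps into the certificate through an optimal stopping problem.

**Lemma 3.4 (Shortening the Horizon).** Let $M,r\ge1$ and $\rho<1$ satisfy $C\lambda^{M+r}\le\rho a$. Put $\beta=(1-\rho)(1-\lambda)/(4C)$ and
$$V_r(x)=\min_{0\le j\le r}\Big[J(x_j)+\beta\sum_{k<j}\ell_k\Big].\tag{6}$$
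Then, for every system in $\mathcal C$ and every $x$,
$$\beta|x|^2\le V_r(x)\le J(x),\qquad \min\{V_r(x_1),V_r(x_M)\}\le V_r(x)-\beta|x|^2.$$

The proof is in Appendix A. For $\gamma>0$, the Bellman equation gives
$$V_1=\min\{J,\ (J-\ell)/\gamma+\beta\ell\}.$$
This formula does not involve the dynamics. Hence $\mathrm{Size}(M)=\mathrm{Roll}(M)=0$ for all $M\ge M^*-1$.

## 4 The Cost of a Shorter Horizon

In this section, $s:=M^*-1-M\ge1$.

**Theorem 4.1 (Upper Bounds).** Let $A=300\,C^{5/2}DL^2(1-\lambda)^{-3}\delta^{-2}$. Then
$$\mathrm{Size}(M)\le(s+2)(AL^s)^n\log_2(AL^s),\qquad \mathrm{Roll}(M)\le(AL^s)^n,\qquad \mathrm{Cond}(M)\le AL^s.$$
The first two bounds are achieved by a pointwise minimum of functions of the form $cJ+(\text{quadratic})$.

**Theorem 4.2 (Lower Bounds).** Let $n\ge4$, $\zeta\in(0,1]$, and $D\ge D_0/\zeta$. If $M+1\le\max\{n-2,\,8L^s\}$, then
$$\mathrm{Size}(M)\ge\frac{L^{(n-\zeta)s}}{8(M+1)^2\ln(M+1)},\qquad \mathrm{Roll}(M)\ge\Big\lfloor\frac{L^{(n-\zeta)s}}{4(M+1)^2}\Big\rfloor.$$
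If $M\le2L^s$, then $\mathrm{Cond}(M)\ge(1-\gamma)L^s/(3M)$.

The proofs are in Appendices A–C. Since $D_0$ does not depend on $n$, the threshold is exact in high dimensions. For $\gamma>0$, the size is zero at horizon $M^*-1$ and at least of order $L^{n}$ at horizon $M^*-2$.

The lower bound starts from about $L^{ns}$ cycles of length $M+1$ and cuts each at a hidden position. A trajectory that crosses a cut is displaced by about $L^{-s}$. The displacement takes $s$ steps to become visible, after which the cost follows (5). The value function is therefore constant on each cycle and does not reveal the cut. Any candidate has a minimum on the cycle, and it violates (2) if the cut lies just before that minimum.

The two theorems give an exact rate when the decay time and the discount horizon are both long.

**Corollary 4.3 (Horizon–Discount–Size Law).** Fix $n\ge4$, $C$, $L$, $\delta$, $g>0$, and $\mu\ge0$. Let $T\to\infty$ with $\lambda=e^{-1/T}$, $\gamma=e^{-g/T}$, $M/T\to\mu$, $D\to\infty$, and $\ln D=o(T)$. Then
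$$\lim\frac{\ln(1+\mathrm{Size}(M))}{T}=\lim\frac{\ln(1+\mathrm{Roll}(M))}{T}=n\ln L\cdot\Big(\ln C-\ln\big(1+\tfrac1g\big)-\mu\Big)_+.$$

*Proof.* We have $a\to1+1/g$, so $(M^*-1-M)_+/T$ tends to the last factor. Also $\ln A=o(T)$. Theorem 4.1 and Lemma 3.4 give the upper limit. If the last factor is positive, Theorem 4.2 applies for large $T$ with any fixed $\zeta>0$, which gives the lower limit. ∎

The three terms in the bracket are the overshoot of the system, the help from the value function, and the help from the horizon.

**Remark 4.4 (Classical Lyapunov Functions).** For $M=1$ and $\gamma=0$, $L^s$ is within a factor $L^2$ of $C^{\ln L/\ln(1/\lambda)}$. Theorems 4.1 and 4.2 then identify $C^{\,n\ln L/\ln(1/\lambda)}$ as the size of ordinary Lyapunov functions for this class, to leading exponential order as $\lambda\to1$ with $D$ as in Corollary 4.3.

## 5 Closed Loops with Short Descriptions

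The size bound in Theorem 4.2 uses closed loops that are themselves complicated. This cannot be avoided for unrestricted architectures, since unrolling a short formula for $F$ in (6) gives a small but deep certificate. The residuals used in practice have fixed depth, however. For them, simple closed loops are already hard.

Let $\mathrm{osc}(\Phi)$ be the least $N$ with the following property. For any affine maps $\alpha,\alpha':\mathbb R\to\mathbb R^{n+2}$, the line splits into at most $N$ intervals (possibly points) on each of which the truth value of $\Phi\circ\alpha\le\Phi\circ\alpha'$ is constant.

A polynomial of degree $e$ has $\mathrm{osc}\le2e+1$. A ReLU or leaky ReLU network with $h$ hidden layers of width $W$ has at most $(W+1)^h$ pieces on a line. It therefore has $\mathrm{osc}\le6(W+1)^h$, even after a quadratic is added. This covers the candidates of Long et al. (2025).

**Theorem 5.1 (Explicit Hard Systems).** Let $m,p\ge2$ be integers, let $q=2p+1$, and suppose $(m+2)q\le M^*-2$. There is a system of dimension $m+5$ such that:

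(i) $F$ and $\boldsymbol\pi$ are given by $O(m)$ operations $+,-,\times,/,\sqrt{\ },\min,\max$ with real constants;

(ii) Assumption 2.1 holds with $L=2$ and $D=c\,q/(1-\lambda)$, where $c$ depends only on $m$ and $C$;

(iii) every certificate of horizon $M\le(m-1)q$ has $\mathrm{osc}(\Phi)\ge2^p/(8m^3q^2)$.

The proof is in Appendix D. Given $\eta\in(0,1)$, fix $m>3/\eta$, take $p$ maximal, and let $M^*\to\infty$. The dimension and the formula length stay bounded. At horizons up to $(1-\eta)M^*$, polynomial certificates need degree $e^{\Omega(M^*)}$, and networks of depth $h$ need width $e^{\Omega(M^*/h)}$. At horizon $M^*$, no residual is needed.

## 6 Conclusion, Limitations, and Future Work

Formula (3) selects a horizon from the discount factor and two decay constants. At that horizon, neither a residual network nor a weight network is required. One step can be removed for free, and each further step multiplies the worst-case size by about $L^n$.

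The results have several limitations. They are worst-case statements, and a particular policy may admit a much shorter horizon. They concern representing and learning a certificate for a system in $\mathcal C$, and do not bound the cost of verifying it. The lower bounds need $n\ge4$ and $D\ge D_0$, and their exponent reaches $n$ only as $D$ grows. The exponent in Theorem 5.1 is not claimed to be optimal.

Two questions remain open. One is whether a purely additive residual $J+\varphi(x)$ can match Theorem 4.1. The other is how much the exponent drops for smooth, well-actuated plants under optimal policies.

## A Proofs of Lemma 3.4 and Theorem 4.1

*Proof of Lemma 3.4.* Every term in (6) is at least $\beta\ell_0$, and the term $j=0$ is $J(x)$. This gives the two-sided bound.

If some $j\ge1$ attains the minimum, then the index $j-1$ at $x_1$ gives $V_r(x_1)\le V_r(x)-\beta\ell_0$.

Otherwise $V_r(x)=J(x)\le J(x_1)+\beta\ell_0$. Together with $J(x)=\ell_0+\gamma J(x_1)$, this yields $(1-\gamma)V_r(x)\ge(1-\beta)|x|^2$. The index $r$ at $x_M$, with (4) and (A1), gives
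$$V_r(x_M)\le\Big(\frac\rho{1-\gamma}+\frac{\beta C}{1-\lambda}\Big)|x|^2.$$
Since $\beta\le\beta C/(1-\lambda)=(1-\rho)/4$, we obtain $V_r(x)-V_r(x_M)\ge\frac12(1-\rho)|x|^2\ge\beta|x|^2$. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.4 with $r=s+2$ and $\rho=\lambda$, so that $\beta=(1-\lambda)^2/(4C)$. For $1\le j\le r$, write the $j$th term of (6) as $c_jJ(x)+g_j(x)$, where
$$\begin{aligned}
c_j&=\gamma^{-j}, & g_j&=\textstyle\sum_{k<j}(\beta-\gamma^{k-j})\ell_k &&\text{if }\gamma L\ge1,\\
c_j&=0, & g_j&=\textstyle\sum_{k<j}\beta\ell_k+\sum_{k\ge j}\gamma^{k-j}\ell_k &&\text{if }\gamma L<1.
\end{aligned}$$
In both cases $c_j\le L^j$, and the coefficient of $\ell_k$ has modulus at most $L^{j-k}$. By (A1) and (A2), $\ell_k$ is $2CD\lambda^{k/2}L^k$-Lipschitz on $\mathcal B$. Hence each $g_j$ vanishes at $0$ and is $\Lambda$-Lipschitz on $\mathcal B$, with $\Lambda=4CDL^r/(1-\lambda)$. The margin of $V_r$ is at least $\beta\delta^2$, so
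$$\mathrm{Cond}(M)\le 2\Lambda/(\beta\delta^2)\le AL^s.$$

Put $\varrho=\beta\delta^2/(6\Lambda)$, and note that $3\sqrt C/\varrho\le AL^s$. Choose a $\varrho$-net $\mathcal N\subset\mathcal B$ with at most $(1+2\sqrt C/\varrho)^n\le(AL^s)^n$ points. For $z\in\mathcal N$, round $g_j(z)$ up to a multiple $\hat g_j(z)$ of $\Lambda\varrho$. Define
$$V(x)=\min\Big\{J(x),\ \min_{1\le j\le r,\ z\in\mathcal N}\Big[c_jJ(x)+\hat g_j(z)+\frac{\Lambda\varrho}2+\frac{\Lambda|x-z|^2}{2\varrho}\Big]\Big\}.$$
The last two summands add up to at least $\Lambda|x-z|$, so $V\ge V_r$ on $\mathcal B$. Taking $z$ within $\varrho$ of $x$ gives $V\le V_r+3\Lambda\varrho=V_r+\beta\delta^2/2$. Thus $V$ is positive definite on $\mathcal B$ and has margin at least $\beta\delta^2/2$.

One rollout from each $z$ determines $V$. Each of the $r|\mathcal N|$ numbers $\hat g_j(z)$ takes one of at most $2\sqrt C/\varrho+2\le AL^s$ values, which gives the size bound. ∎

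## B Construction of the Hard Systems

The displacement created by a cut is stored in a planar tree whose leaves have dimension almost two. Storing it in a line would lose one dimension in the exponent.

**Lemma B.1 (A Planar Tree).** Let $\zeta\in(0,1]$ and $\Delta\in(0,1/4)$. There is a finite rooted tree $\mathcal T\subset[-1,1]^2$, with a multiple $d$ of its path metric, such that:

(a) every leaf is at distance $1$ from the root, and $|\omega-\omega'|\le2d(\omega,\omega')$ on $\mathcal T$;

(b) the leaves are $\Delta$-separated, and there are at least $(4\Delta)^{-(2-\zeta)}$ of them;

(c) some $\kappa$-Lipschitz map $\mathrm{ret}:\mathbb R^2\to(\mathcal T,d)$ fixes $\mathcal T$ pointwise, where $\kappa=128/\zeta$.

*Proof.* We use the classical H-tree. Put $\vartheta=4^{-1/(2-\zeta)}\in[\frac14,\frac12)$ and $g=\frac12-\vartheta\ge\frac12(1-2^{-\zeta/2})\ge\zeta/8$.

In a square with center $z$ and half-side $\sigma$, draw a letter H with tips $z+(\pm\sigma/2,\pm\sigma/2)$. The tips are the centers of four child squares of half-side $\vartheta\sigma$. The children lie in the parent, at distance $g\sigma$ from its two axes. Start from $[-1,1]^2$ and draw $N$ generations of letters, where $\vartheta^{N+1}<\Delta\le\vartheta^N$.

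Every path from the root $0$ to a leaf has length $\sum_{j<N}\vartheta^j\in[1,2)$. Dividing the path metric by this number gives (a). Distinct leaves are then at distance at least $\vartheta^{N-1}/2\ge\Delta$. Their number is $4^N\ge\Delta^{-(2-\zeta)}/4$, which gives (b).

For (c), take $\omega\ne\omega'$ and the smallest square whose subtree contains both. If its half-side is $\sigma$, the path between them has length at most $4\sigma$. There are three cases.

- Both points lie on the H of this square. Then the path has length at most $2|\omega-\omega'|$.
- They lie in the subtrees of different children. Then $|\omega-\omega'|\ge2g\sigma$.
- The point $\omega$ lies on the H and $\omega'$ lies in the subtree of a child. If $\omega$ is not on the vertical half-bar ending at that child's center, then $|\omega-\omega'|\ge g\sigma$. If it is, then $\omega$ lies on the child's vertical axis. Either $\omega'$ is on the child's horizontal bar or at its center, and the path has length at most $\sqrt2|\omega-\omega'|$, or $\omega'$ is at distance at least $g\vartheta\sigma$ from that axis.

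Hence $d(\omega,\omega')\le\frac4{g\vartheta}|\omega-\omega'|\le\kappa|\omega-\omega'|$. A Lipschitz map from a subset of a metric space into a complete metric tree extends to the whole space with the same constant (Aronszajn and Panitchpakdi, 1956; Kirk, 1998). Extend the identity of $\mathcal T$. ∎

**Parameters.** Fix $M,s\ge1$ with $K:=M+s=M^*-1$. By (3), $a\le C\lambda^K$. Put
$$Q=M+1,\qquad\Delta=L^{-s}/4,\qquad\varepsilon=\Delta/4,\qquad\tau=L^{s-1}\varepsilon=1/(16L).$$
Give $\mathcal Y=\mathbb R^{n-2}\times\mathcal T$ the maximum of the two metrics. Let $R$ be an orthogonal map of $\mathbb R^{n-2}$ with $R^Q=I$, acting on the first factor.

Let $P\subset\mathcal Y$ be an $R$-invariant, $\Delta$-separated set of pairs $(z,\omega)$ with $\frac12\le|z|\le1$ and $\omega$ a leaf. Assume that every $R$-orbit in $P$ has $Q$ points. Declare some of the orbits *planted*, and choose a *start* $p$ in each. Let $Z$ be the union of the sets $\{p,Rp,\dots,R^{M-1}p\}$ over the starts. Thus $Z$ contains no full orbit.

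**Dynamics on $\mathcal Y$.** Let $H(\omega)=1-d(\omega,\text{root})$ be the height, and let $\omega[\theta]$ be the ancestor of $\omega$ at height $\theta\ge H(\omega)$. Then
$$d(\omega[\theta],\omega'[\theta'])\le\max\{d(\omega,\omega'),|\theta-\theta'|\},$$
because the two ancestors either both lie on the path from $\omega$ to $\omega'$, or one is an ancestor of the other. Set $h=\min\{\varepsilon,\operatorname{dist}(\cdot,Z)\}$, with $h\equiv\varepsilon$ if $Z=\emptyset$, and
$$S_0(y,\omega)=(Ry,\omega^+),\qquad\omega^+=\omega\big[\min\{1,\max\{LH(\omega),h(y,\omega)\}\}\big].$$
The map $S_0$ is $L$-Lipschitz, and heights never decrease along its orbits.

Let $\chi(\omega)$ equal $0$ for $H\le\tau/L$ and $1$ for $H\ge\tau$, and be affine in $H$ in between. Put
$$\alpha=1+(\sqrt a-1)\chi,\qquad\nu=1-(1-\sqrt\lambda)\chi,\qquad S(y,\omega)=(\nu(\omega)Ry,\ \omega^+).$$
Once $\nu\ne1$ we have $LH>\tau\ge\varepsilon$, so from then on $\omega^+$ does not depend on $y$. Therefore $S^k$ and $S_0^k$ have the same second component, which we denote by $\omega_k$.

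**Dynamics on $\mathbb R^n$.** Define
$$E(y,\omega)=\alpha(\omega)\,\frac{(y,\ |y|\omega)}{\sqrt{1+|\omega|^2}},\qquad\text{so that}\quad |E(y,\omega)|=\alpha(\omega)|y|.$$
For $x=(x',x'')\in\mathbb R^{n-2}\times\mathbb R^2$ with $x'\neq0$, define
$$\xi=\frac{x''}{\max\{|x'|,|x''|/2\}},\qquad\omega(x)=\mathrm{ret}(\xi),\qquad y(x)=\frac{\sqrt{1+|\xi|^2}}{\alpha(\omega(x))}\,x'.$$
The map $x\mapsto(y(x),\omega(x))$ is a left inverse of $E$ on $\{y\ne0\}$. It satisfies $|y(x)|\le|x|$ and $|x'|/\sqrt C\le|y(x)|\le\sqrt5|x'|$.

Let $\boldsymbol\pi=0$. Let $F(x)=E(S(y(x),\omega(x)))$ for $x'\ne0$, and $F(x)=0$ otherwise. For $x'\ne0$ and $k\ge1$,
$$x_k=\Big(\prod_{j<k}\nu(\omega_j)\Big)\,E\big(R^ky(x),\omega_k\big).\tag{7}$$

**Lemma B.2 (Properties of the Construction).**

(a) There is $D_0=D_0(C,L)$ such that the system lies in $\mathcal C$ whenever $D\ge D_0/\zeta$.

(b) If $p=(z,\omega)$ is a start, the trajectory from $E(p)\in\mathcal X$ has $x_k=E(R^kp)$ for $k\le M$. Its costs follow (5) with $c=|z|^2$.

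(c) To each $x$ one can assign at most one orbit in $P$, independently of $Z$, such that the trajectory from $x$ is the same as for $Z=\emptyset$ unless that orbit is planted.

*Proof.* We use one observation about the $S_0$-orbit of $(y,\omega_0)$.

$(*)$ If $H(\omega_j)<\varepsilon$ and $h(R^jy,\omega_j)<\varepsilon$, then $(y,\omega_0)$ is at distance less than $2\varepsilon$ from a point of $R^{-j}Z$.

This holds because $d(\omega_0,\omega_j)\le H(\omega_j)$. Since $4\varepsilon=\Delta$, at most one point of $P$ is that close to $(y,\omega_0)$.

*Condition (A1).* Suppose $H(\omega_{M+1})<\varepsilon$. Then $(*)$ applies for $j=0,\dots,M$, so $Z$ contains a full orbit, which is impossible. Hence $H(\omega_{M+1})\ge\varepsilon$, and so $H(\omega_K)\ge\tau$. It follows that $\nu(\omega_j)=\sqrt\lambda$ for $j\ge K$. By (7),
$$\ell_k=|x_k|^2\le a\lambda^{(k-K)_+}|x|^2\le C\lambda^k|x|^2.$$
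The cases $k=0$ and $x'=0$ are trivial.

*Condition (A2).* Write $\operatorname{lip}$ for the local Lipschitz constant at a point with $x'\neq0$. The constants in $O(\cdot)$ depend only on $C$ and $L$. The functions $\chi,\alpha,\nu$ are $O(1)$-Lipschitz on $\mathcal T$. From the definitions,
$$\operatorname{lip}\xi\le3/|x'|,\qquad\operatorname{lip}\omega\le3\kappa/|x'|,\qquad\operatorname{lip}y=O(\kappa).$$

We claim that $\operatorname{lip}\omega_j=O(\kappa L^j)/|x'|$. If $|y(x)|\le2$, then $|x'|\le2\sqrt C$, and the claim follows because $S_0^j$ is $L^j$-Lipschitz. If $|y(x)|>2$, then $h\equiv\varepsilon$ along the $S_0$-orbits of all nearby points. In that case $\omega_j$ is locally an $L^j$-Lipschitz function of $\omega(x)$ alone, and the claim follows again.

In (7), the terms $R^ky$ and $|y|$ are multiplied by bounded functions of $\omega_0,\dots,\omega_k$ that are $O(1)$-Lipschitz in each argument. The product rule gives
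$$\operatorname{lip}x_k=O(\kappa)+O(|y|)\sum_{j\le k}\operatorname{lip}\omega_j=O(\kappa L^k).$$
For $k\ge1$ we have $|x_k|=O(|x'|)$, so $x_k$ is continuous across $\{x'=0\}$. A segment either lies in that subspace or meets it at most once, so the bound is global. Since $\kappa=128/\zeta$, this proves (a).

*Part (b).* The function $h$ vanishes at $p,\dots,R^{M-1}p$ and equals $\varepsilon$ at $R^Mp$. So $H(\omega_k)=0$ for $k\le M$, and $H(\omega_{M+i})=L^{i-1}\varepsilon$ for $1\le i\le s$. Thus $\chi(\omega_k)=0$ for $k<K$ and $\chi(\omega_k)=1$ for $k\ge K$. Now apply (7).

*Part (c).* Consider the first step $j$ at which the update differs from the one for $Z=\emptyset$. There both $LH(\omega_j)$ and $h$ are below $\varepsilon$. By $(*)$, the unique point of $P$ at distance less than $2\varepsilon$ from $(y(x),\omega(x))$ belongs to a planted orbit. ∎

## C Proofs of Theorems 4.2 and 3.1(ii)

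*Choice of $P$.* If $Q\le8L^s$, let $R$ rotate the first two coordinates by $2\pi/Q$. Otherwise $Q\le n-2$, and we let $R$ permute the first $Q$ coordinates cyclically. The set
$$Y=\{z:\ \tfrac12\le|z|\le1,\ \ |R^jz-z|\ge\Delta\text{ for }0<j<Q\}$$
is $R$-invariant and contains the ball of radius $\frac14$ about $\frac34e_1$. Indeed, on this ball $|R^jz-z|$ is at least $\sin(\pi/Q)\ge2/Q\ge\Delta$ in the first case and at least $\frac14$ in the second.

Take a maximal $R$-invariant $\Delta$-separated subset of $Y$. The $\Delta$-balls about its points cover $Y$, since otherwise another orbit could be added. By volume, it has at least $(4\Delta)^{-(n-2)}$ points. Let $P$ be its product with the leaves of $\mathcal T$. The number $G$ of orbits in $P$ satisfies
$$G\ge L^{(n-\zeta)s}/Q.$$

Taking $M=1$, $s=M^*-2$, $\zeta=1$, and one planted orbit, Lemma B.2(b) and (5) prove Theorem 3.1(ii).

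*The obstruction.* For a candidate $\Phi$ and $p=(z,\omega)\in P$, put
$$v_\Phi(p)=\Phi\big(E(p),\ |z|^2,\ |z|^2/(1-\gamma)\big).$$
This does not depend on $Z$. By Lemma B.2(b), the trajectory from a start $p$ has $V(x_k)=v_\Phi(R^kp)$ for $0\le k\le M$. So **if some start minimizes $v_\Phi$ on its orbit, then $\Phi$ violates (2).**

*Size.* Plant all $G$ orbits, with independent uniform starts. Let $\mathcal H$ have finite size $b$ and contain a certificate for each of these systems. Group the members of $\mathcal H$ by the outcomes of the at most $GQ^2$ comparisons of $v_\Phi$ within orbits.

Members of a group have the same minimizers. A given group therefore contains a certificate with probability at most $(1-1/Q)^G$, so there are at least $e^{G/Q}$ groups. By Sauer's lemma (Sauer, 1972), the number of groups is at most
$$\sum_{i\le b}\binom{GQ^2}i\le t^{-b}(1+t)^{GQ^2}\qquad\text{for every }t\in(0,1].$$
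The choice $t=1/(2Q^3)$ gives $b\ln(2Q^3)\ge G/(2Q)$. Since $2Q^3\le Q^4$, the bound follows.

*Rollouts.* If $G<Q$, the claimed bound is zero. Otherwise, plant $Q$ distinct orbits chosen uniformly at random, with independent uniform starts. Fix the random bits of an algorithm that uses at most $N$ rollouts.

When run on $Z=\emptyset$, the algorithm outputs some $\Phi_0$, and its queries are assigned at most $N$ orbits by Lemma B.2(c). With probability at least $1-QN/G$, none of these is planted, and the output is again $\Phi_0$. The function $\Phi_0$ is a certificate with probability at most $(1-1/Q)^Q\le1/e$. Averaging over the random bits gives $2/3\le QN/G+1/e$. Hence $N\ge G/(4Q)$.

*Conditioning.* Let $M\le2L^s$, so that $M\Delta\le\frac12$ and $Q\le8L^s$. Use the rotation $R$ and one fixed leaf $\omega$, which we omit from the notation. Let $P$ consist of the orbits of $z_i=(1-i\Delta)e_1$ for $0\le i\le M$. Plant the $i$th orbit with start $R^iz_i$.

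If $\Phi$ is $\Lambda$-Lipschitz, then $v_\Phi$ is $\Lambda'$-Lipschitz with $\Lambda'=5\Lambda/(1-\gamma)$. Let $i$ minimize $v_\Phi(R^ie_1)$. For every $k$,
$$v_\Phi(R^{i+k}z_i)\ge v_\Phi(R^ie_1)-\Lambda'M\Delta\ge v_\Phi(R^iz_i)-2\Lambda'M\Delta.$$
The margin is therefore at most $2\Lambda'M\Delta\le3\Lambda ML^{-s}/(1-\gamma)$. ∎

## D Proof of Theorem 5.1

The system runs cyclically through $2m$ tests, each lasting $q$ steps. Test $j$ checks a binary digit of register $j\bmod m$, and tests $j$ and $j+m$ demand opposite answers. Any $m$ consecutive tests can be passed, but no $m+1$ can. Digits are extracted by iterating the tent map $\Gamma(\xi)=1-|2\xi-1|$, as in the depth separations of Telgarsky (2016). Notation in this appendix is independent of Appendices B and C, and constants in $O(\cdot)$ depend on $m$ and $C$.

**Step 1: the tests.** Put $\Pi=2mq$ and $d=|e^{2\pi\mathrm i/\Pi}-1|$. For $j\in\mathbb Z_{2m}$, let $c_j=1$ if $0\le j<m$ and $c_j=0$ otherwise. On the closed unit disc $\mathbb D\subset\mathbb C$, define the gates
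$$\psi_j(w)=\min\big\{1,\ \max\{0,\ 4-4|w-e^{\pi\mathrm ij/m}|/d\}\big\}.$$
Their supports are disjoint because $d\le\pi/(mq)<1/m$.

A point $\omega=(w,y,\xi,t)$ of $\Omega=\mathbb D\times[0,1]^m\times[0,1]^2$ consists of a clock, $m$ registers indexed modulo $m$, a work variable, and an alarm. Define $G:\Omega\to\Omega$ by
$$\begin{aligned}
w^+&=e^{2\pi\mathrm i/\Pi}w,\qquad y^+=y,\\
\xi^+&=\Big(1-\sum_j\psi_j(w)\Big)\Gamma(\xi)+\sum_j\psi_j(w)\,y_j,\\
t^+&=\min\Big\{1,\ \max\Big\{t,\ \ 8(1-|w|)/d,\ \ 2\sum_j\psi_j(w)\,|\xi-c_{j-1}|\Big\}\Big\}.
\end{aligned}$$
Differences in $w$ and $y$ are preserved. Differences in $\xi$ at most double at each step, up to an added $O(q)$ times the initial distance. Differences in $t$ are bounded by the largest difference in the arguments of the maximum. Hence $G^k$ is $O(q2^k)$-Lipschitz.

We claim that every orbit has $t_k=1$ for $k\ge K:=(m+2)q$. This is immediate if $|w|\le1-d/8$. Otherwise, at some time $k_0<q$ the clock is within $d/8+2\sin(\pi/(2\Pi))\le3d/4$ of the center of some gate $j$. Then $\psi_{j+i}(w_{k_0+iq})=1$ for all $i\ge0$.

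The recursion for $\xi$ has period $mq$ in time, and $\xi_{k_0+1}=\xi_{k_0+mq+1}=y_j$. Therefore $\xi_{k_0+q}=\xi_{k_0+(m+1)q}$. This number is compared with both $c_j$ and $c_{j+m}=1-c_j$, and one of the two comparisons sets the alarm to $1$. The claim follows.

**Step 2: the closed loop.** Let $\tau^2=(1-\lambda)/(2(m+3))$, so that $\tau^2|\omega|^2\le(1-\lambda)/2$ on $\Omega$. For $x=(r,z)\in\mathbb R\times\mathbb R^{m+4}$ with $r\ne0$, let $\omega$ be the projection of $z/(\tau|r|)$ onto $\Omega$, and let $t$ be its alarm. Define
$$F(x)=\big(1-(1-\sqrt\lambda)t\big)\,|r|\,\big(1,\ \tau G(\omega)\big),\qquad
\boldsymbol\pi(x)=|r|\sqrt{\frac{1+(a-1)t}\lambda-1-\tau^2|\omega|^2}.$$
Both maps are $0$ at $r=0$. The radicand is at least $(1-\lambda)/2$. This gives (i).

At a state $r(1,\tau\omega)$ with $r>0$ and $\omega\in\Omega$, the cost is $r^2(1+(a-1)t)/\lambda$. At any state, it is at most $a|x|^2/\lambda$. By Step 1,
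$$\ell_k\le(a/\lambda)\,\lambda^{(k-K)_+}|x|^2\le C\lambda^k|x|^2,$$
where we used $a\le C\lambda^{K+1}$, which holds because $K+1\le M^*-1$. This is (A1).

The projection acts on each factor of $\Omega$ by clipping, so $\operatorname{lip}\omega=O(1/(\tau|r|))$. Each $x_k$ with $k\ge1$, and each $u_k$, equals $|r|$ times a bounded $O(q2^k/\sqrt{1-\lambda})$-Lipschitz function of $\omega$. The product rule and continuity at $r=0$ give (A2). This proves (ii).

**Step 3: trajectories with constant value.** Let $N=4^p$. Call the $N/2$ disjoint intervals $[2i/N,(2i+1)/N]$, $0\le i<N/2$, *cells*. The endpoints $\eta^0<\eta^1$ of a cell satisfy $\Gamma^{2p}(\eta^c)=c$. For each register $l$, choose a cell $[\eta_l^0,\eta_l^1]$ independently and uniformly at random.

Write each phase $k\in\mathbb Z_\Pi$ as $k=jq+1+i$ with $0\le i\le2p$, and say that it belongs to test $j$. For $b\in\{0,1\}^m$, define
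$$\omega_k(b)=\big(e^{2\pi\mathrm ik/\Pi},\ (\eta_l^{b_l})_l,\ \xi,\ 0\big),\qquad
\xi=\begin{cases}\Gamma^i(\eta_j^{b_j}),&i\le p,\\ \Gamma^i(\eta_j^{c_j}),&i>p,\end{cases}$$
where subscripts of $\eta$ and $b$ are read modulo $m$.

Let $b^{(j)}$ be the vector with $b_{j'}=c_{j'}$ for $j'=j,\dots,j+m-1$. As $k$ runs through these $m$ tests, the points $\omega_k(b^{(j)})$ form an orbit segment of $G$. At every later gate $\xi\in\{0,1\}$, so the alarm eventually jumps directly from $0$ to $1$. By (5), all the states $\frac12(1,\tau\omega_k(b^{(j)}))\in\mathcal X$ on this segment have $\ell=\bar\ell:=1/(4\lambda)$ and $J=\bar\ell/(1-\gamma)$. There $V$ equals $v_k(b^{(j)})$, where
$$v_k(b):=\Phi\big(\tfrac12(1,\tau\omega_k(b)),\ \bar\ell,\ \bar\ell/(1-\gamma)\big).$$

**Step 4: comparisons rarely depend on a digit.** Fix phases $k,k'$ whose tests use different registers, a vector $b$, and a register $l$. We claim that flipping $b_l$ changes the truth value of $v_k(b)\le v_{k'}(b)$ with probability at most $2^{1-p}\mathrm{osc}(\Phi)$.

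Condition on all cells except that of register $l$. At most one of the two phases uses this register.

- Suppose that neither uses it, or that one uses it with $i\le p$. Then both points are fixed functions of $y_l=\eta_l^{b_l}$, affine on each of the $2^p$ dyadic intervals of length $2^{-p}$. Every cell lies in one such interval. So the truth value differs at the two endpoints for at most $2^p\mathrm{osc}(\Phi)$ of the $N/2$ cells.
- Suppose that one phase, in test $j$, uses it with $i>p$. Condition also on $\Gamma^p(\eta_l^{c_j})$. This fixes the work variable, so both points become fixed affine functions of $y_l$. Since $\Gamma^p$ has period $2^{1-p}$, the cell is still uniform among at least $2^{p-1}$ cells. The truth value differs at the two endpoints for at most $\mathrm{osc}(\Phi)$ of them.

In both cases the claim holds.

**Step 5: conclusion.** Suppose $\mathrm{osc}(\Phi)<2^p/(8m^3q^2)$. For each phase $k$ in a test $j$, and each phase $k'$ in tests $j+1,\dots,j+m-1$, pass from $b^{(j)}$ to $0$ by at most $m$ flips. This involves at most $m\Pi^2=4m^3q^2$ flips in total. By Step 4 and a union bound, some choice of cells satisfies
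$$v_k(b^{(j)})\le v_{k'}(b^{(j)})\iff v_k(0)\le v_{k'}(0)\qquad\text{for all such }k,k'.\tag{8}$$

Let $k^*$ minimize $v_k(0)$ over all phases, and let $j$ be its test. By (8), $v_{k^*}(b^{(j)})\le v_{k'}(b^{(j)})$ for every $k'$ in the next $m-1$ tests. Now start the trajectory of Step 3 at a phase of test $j$ that minimizes $v_k(b^{(j)})$ within that test. For at least $(m-1)q$ steps, $V$ does not fall below its initial value. So (2) fails for every $M\le(m-1)q$, which proves (iii). ∎
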